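# The parametric uncapacitated facility location problem on planar, minor-free and 1-planar networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

Myung, Kim and Tcha obtain location plans that are efficient for net profit and profitability by multiplying all fixed costs of an uncapacitated facility location problem by a parameter. We determine the worst-case size of this parametric family when the unit cost of supply is a production cost plus a distance in a network with $N$ nodes. If the network is planar, or excludes a fixed minor, the whole family can be computed with $2^{O(\sqrt N)}$ arithmetic operations. There are planar instances in which it contains $2^{\Omega(\sqrt N)}$ efficient solutions. Even for a single location problem, the algorithm removes a factor $\log N$ from the exponent given by separator methods, and it is optimal under the Exponential Time Hypothesis. If every edge may be crossed once, the worst-case size becomes $2^{\Theta(\sqrt N\log N)}$, and under the same hypothesis the logarithm cannot be removed for a single problem either.

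*Keywords:* Location; Bi-objective; Parametric programming; Planar networks; Exact algorithms

## 1. Introduction

An investment in facilities may be judged by its net profit or by its return per unit invested. Myung, Kim and Tcha [19] studied the uncapacitated facility location problem (UFLP) under both criteria. They showed that efficient solutions arise when the fixed costs are multiplied by a parameter $\theta$, and their procedure traces the optimal value $z(\theta)$ by solving a sequence of UFLPs. On test problems with up to 100 sites it returned at most 37 efficient solutions. Two questions remain. How many solutions can the parametric family contain, and how much work is needed to find them?

We answer these questions for supply costs that come from a planar network, and more generally from a network without a fixed complete minor. The number of linear pieces of an optimal value function is a classical subject, surveyed in [20]. Carstensen [3] gave superpolynomial examples in network and 0-1 programming, and Gajjar and Radhakrishnan [8] gave such examples for shortest paths in planar networks.

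For location problems there is a gap already at a single value of $\theta$. A planar network with $N$ nodes has a separator of $O(\sqrt N)$ nodes [15]. A divide-and-conquer algorithm must guess which facility serves each of them, and this takes time $2^{O(\sqrt N\log N)}$. The known lower bound, under the Exponential Time Hypothesis (ETH) [13], is only $2^{\Omega(\sqrt N)}$.

The closest earlier work guesses a separator of the unknown solution instead of a separator of the network. Hwang, Chang and Lee [12] did this in the Euclidean plane; see also [4]. Marx and Pilipczuk [16] used separators of Voronoi diagrams to solve covering and packing problems with $k$ facilities on planar networks in time $N^{O(\sqrt k)}$. In the UFLP, $k$ may be of order $N$, so the logarithm remains. A similar logarithm was removed for the Euclidean traveling salesman problem in [2], by geometric arguments. We know of no such result for location on networks with arbitrary edge lengths.

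Our results are summarized in Table 1. Time bounds omit factors polynomial in the input length. A network is *1-planar* if it can be drawn so that every edge is crossed at most once, as in a road system with overpasses.

**Table 1.** Worst-case bounds for networks with $N$ nodes

| Networks | Pieces of $z$ | Time to compute all of $z$ | Excluded by ETH for one UFLP |
|---|---|---|---|
| Planar, or $K_h$-minor-free for fixed $h\ge5$ | $2^{\Theta(\sqrt N)}$ | $2^{O(\sqrt N)}$ | $2^{o(\sqrt N)}$ |
| 1-planar | $2^{\Theta(\sqrt N\log N)}$ | $2^{O(\sqrt N\log N)}$ | $2^{o(\sqrt N\log N)}$ |

Both classes have separators of size $O(\sqrt N)$, so the first row does not follow from small separators alone. As in [16], we let the separator follow the supply paths of the solution. The new step is to describe it with $O(\sqrt N)$ bits in all. Market areas are connected and disjoint, so few of them can leave a small piece of a fixed division of the network. Crossing any other market area takes a constant number of bits, and the separator can be chosen to cross few expensive ones.

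The next section states the model. Section 3 develops the algorithm, and also treats the complete efficient set for integer fixed costs. Section 4 gives the planar lower bounds, and Section 5 deals with 1-planar networks. The last section notes what is left open.

## 2. Model formulation

Let $G=(V,E)$ be a connected network with $N$ nodes, positive edge lengths and shortest-path distance $d$. The potential sites form a set $I\subseteq V$. Site $i$ has a fixed cost $f_i>0$ and a unit production cost $a_i\ge0$. Node $v$ has demand $D_v\ge0$, the unit price is $p$, and the unit cost of supplying $v$ from $i$ is $t_{iv}=a_i+d(i,v)$. All data are rational.

For a set $S\subseteq I$ of open facilities, let
$$r_v(S)=D_v\max\bigl(\{0\}\cup\{p-t_{iv}:i\in S\}\bigr),\qquad CI(S)=\sum_{v\in V}r_v(S),\qquad IN(S)=\sum_{i\in S}f_i .$$
Given a required profit $\pi_o>0$, the bi-objective problem of [19] and its parametric companion are
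$$(BP)\qquad \max\ \bigl[\,CI(S)-IN(S),\ CI(S)/IN(S)\,\bigr]\quad\text{s.t.}\quad CI(S)-IN(S)\ge\pi_o,$$
$$(P^\theta)\qquad z(\theta)=\max_{S\subseteq I}\ CI(S)-\theta\,IN(S),\qquad\theta\ge0 .$$

A feasible set is *efficient* if no feasible set is at least as good in both objectives and better in one. The function $z$ is convex and piecewise linear, and $(P^1)$ is the ordinary UFLP.

Let $\theta_p$ be the largest value of $CI/IN$. Theorem 3 of [19] states that, for $1<\theta<\theta_p$, an optimal solution of $(P^\theta)$ with profit at least $\pi_o$ is efficient. We use it in the following form:

$$\text{if } z(2)\ge\pi_o,\text{ then every optimal solution of }(P^\theta)\text{ with }1<\theta\le2\text{ is efficient.}\tag{1}$$

To break ties, number the edges $e_1,e_2,\dots$. Let $[u,v]$ be the shortest $u$–$v$ path that minimizes the sum of $2^l$ over its edges $e_l$. We call these paths *canonical*. Every subpath of a canonical path is canonical.

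A *geodesic forest* on $U\subseteq V$ is a rooted spanning forest of $G[U]$ in which the path from each node to its root is canonical. Deleting nodes from a geodesic forest leaves a geodesic forest, each remaining tree being rooted at its highest node.

## 3. Generating efficient solutions

Throughout this section $G$ has no $K_h$ minor, where $h$ is fixed, and hidden constants may depend on $h$. Our aim is a short list of balanced separators, each with a small set of nodes, such that for any solution one of these sets identifies all facilities serving its separator. Three lemmas prepare the construction.

**Lemma 1.** *For every nonempty $S\subseteq I$ there is a geodesic forest on $V$ in which the root $\sigma(v)$ of each node $v$ belongs to $S$ and minimizes $t_{iv}$ over $i\in S$.*

**Proof.** Let $\sigma(v)$ minimize the pair $(t_{iv},i)$ lexicographically. Put $i=\sigma(v)$ and let $u$ lie on $[v,i]$. Then $t_{iv}=t_{iu}+d(u,v)$, while $t_{i'v}\le t_{i'u}+d(u,v)$ for every $i'\in S$. A site that beats $i$ at $u$ would therefore beat it at $v$. Hence $\sigma(u)=i$. Let the parent of $v$ be the next node on $[v,\sigma(v)]$. □

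The second lemma uses the recursive divisions of Frederickson [7] at all scales at once.

**Lemma 2.** *Let $U\subseteq V$ have $n$ nodes, and let $\Delta(v)$, $v\in U$, be nonnegative integers with sum $O(n)$. In polynomial time one can find sets $B_1,B_2,\dots\subseteq U$, empty from some index $O(\log n)$ on, with the following properties.*

*(i) Each component of $G[U]-B_j$ has at most $4^j$ nodes, and all its nodes satisfy $\Delta(v)\le2^j$.*

*(ii) Define the level $\lambda(T)$ of a set $T\subseteq U$ as the least $j\ge1$ with $T\cap B_j=\emptyset$. Every family of disjoint nonempty sets satisfies $\sum_T\lambda(T)^2=O(n)$.*

**Proof.** By [1], a $K_h$-minor-free graph on $m$ nodes has a set of $O(\sqrt m)$ nodes, computable in polynomial time, whose removal leaves components of at most $2m/3$ nodes. Apply this repeatedly to components with more than $4^j$ nodes. Charge $O(1/\sqrt m)$ to each node of a component of size $m$ that is split. The charges to one node form a geometric series with sum $O(2^{-j})$.

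Let $B_j$ consist of the removed nodes and the nodes with $\Delta(v)>2^j$. Then (i) holds and $|B_j|=O(n2^{-j})$. A set of level greater than $j$ meets $B_j$, so a disjoint family has at most $|B_j|$ such sets. Thus
$$\sum_T\lambda(T)^2\le n+\sum_{j\ge1}(2j+1)|B_j|=O(n).\qquad\square$$

The third lemma is a separator theorem for surfaces. Its proof adapts the distance layers of [15, 18] and the tree–cotree decomposition of [6]. Separator bounds in terms of a Euclidean norm appear in [9]. We give a full proof because we need control over the shape of the separator.

Let $\Gamma$ be a connected multigraph, cellularly embedded in a closed surface of Euler genus $g$, whose faces have length at most three. Let $\Phi$ be a rooted spanning forest of $\Gamma$. We call the trees of $\Phi$ *cells* and the edges outside $\Phi$ *links*. Each cell $C$ has a positive integer cost $c(C)$, and we put
$$s=\Bigl\lceil\bigl(\textstyle\sum_Cc(C)^2\bigr)^{1/2}\Bigr\rceil .$$

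Contracting the cells gives a multigraph $\Gamma'$, cellularly embedded in the same surface with the same faces. A *tour* is a walk in $\Gamma'$ with at least one link. Its *cost* is the total cost of the cells it visits, counted with multiplicity. Its *trace* is the subgraph of $\Gamma$ formed by its links and the $\Phi$-paths from their ends to the roots.

For a set $A$ of faces, $\partial A$ is the set of edges of $\Gamma$ that have a face of $A$ on exactly one side.

**Lemma 3.** *Suppose that the faces have nonnegative weights with sum 1, none exceeding $1/8$. Then there is a set $A$ of faces with weight in $[1/8,7/8]$ such that $\partial A$ lies in the traces of $O(g+1)$ tours of total cost $O((g+1)s)$.*

**Proof.** Let $\partial'A$ be the set of links in $\partial A$. Every node has even degree in $\partial A$. So if a forest edge $e$ belongs to $\partial A$, another edge of $\partial A$ leaves the subtree below $e$. That edge is a link, and the root path of one of its ends contains $e$. It therefore suffices to cover $\partial'A$ by tours, and we work in $\Gamma'$ from now on.

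Call two faces adjacent if they lie on the two sides of a link. The set of all faces is connected under this relation, and so is the set of faces around any cell. Two cells on one face are equal or adjacent. By Euler's formula, the sets $\partial'A$ form a subspace of codimension $g$ in the cycle space of $\Gamma'$ over $GF(2)$.

*Connected sets.* Suppose that $A$ and its complement are both connected. The only sets of the form $\partial'A'$ contained in $\partial'A$ are then $\emptyset$ and $\partial'A$. So the graph $\partial'A$ has a cycle space of dimension at most $g+1$. Since its degrees are even, it is a union of edge-disjoint cycles, and there are at most $g+1$ of these. Taking an Euler tour of each component, we obtain

$$\text{at most } g+1 \text{ closed tours covering }\partial'A\text{ and visiting each cell at most } g+2\text{ times.}\tag{2}$$

*Distance layers.* Fix a cell $C_0$. Let $\delta(C)$ be the least total cost of the cells on a path from $C_0$ to $C$, both ends included. For an integer $\rho$, call a face *$\rho$-far* if all its cells have $\delta\ge\rho$. A *$\rho$-region* is a maximal connected set of $\rho$-far faces.

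The cells with $\delta<\rho$ induce a connected graph, so the faces that are not $\rho$-far form a connected set. If this set is nonempty, every $\rho$-region is adjacent to it. Hence the complement of a $\rho$-region $A$ is connected or empty.

A cell met by $\partial'A$ lies on a $\rho$-far face and also on a face that is not $\rho$-far. It therefore belongs to
$$L_\rho=\{C:\ \delta(C)-c(C)<\rho\le\delta(C)\}.$$
Each cell $C$ lies in exactly $c(C)$ of these sets, so $\sum_\rho c(L_\rho)\le s^2$.

Let $\rho^*$ be the largest $\rho$ for which some $\rho$-region has weight above $1/2$. It exists, because all faces form one region when $\rho\le1$. By averaging, choose integers
$$\rho_1\in(\rho^*-s,\rho^*],\qquad\rho_2\in(\rho^*,\rho^*+s]$$
with $c(L_{\rho_1}),c(L_{\rho_2})\le s$. By (2), the boundary of any $\rho_1$-region or $\rho_2$-region is covered by at most $g+1$ tours of total cost at most $(g+2)s$.

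Let $A_1$ be the $\rho_1$-region of weight above $1/2$. If its weight is at most $7/8$, we are done. We are also done if some $\rho_2$-region has weight at least $1/8$, since that weight is at most $1/2$. So assume that $A_1$ has weight above $7/8$ and that all $\rho_2$-regions have weight below $1/8$.

*Two trees.* Call a face *near* if it is not $\rho_2$-far. Let $W$ be the set of cells on near faces, and let $E'$ be the set of links on near faces. Every $C\in W\setminus\{C_0\}$ has a neighbour $C'$ with
$$\delta(C')=\delta(C)-c(C)<\rho_2 .$$
Choosing one link to such a neighbour for each $C$ gives a tree $T\subseteq E'$ on $W$, rooted at $C_0$. Also $\delta<\rho_2+s$ on $W$.

A *unit* is a $\rho_2$-region or a single near face. The links of $E'\setminus T$ connect all units. Otherwise some nonempty proper union of units would have its boundary inside $T$, although that boundary is a nonempty graph with even degrees. Let $T^*\subseteq E'\setminus T$ be a spanning tree on the units, and put $E''=E'\setminus(T\cup T^*)$.

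A set of faces whose boundary lies in $T\cup E''$ is a union of units that is closed under $T^*$, so its boundary is empty. Hence the fundamental cycles of $E''$ with respect to $T$ are independent modulo boundaries, and $|E''|\le g$.

*The balanced set.* Choose a unit $O$ such that each branch of $T^*-O$ has weight at most $1/2$. The branches have total weight at least $7/8$, and each is attached by one link of $\partial'O$. The Euler tours of $\partial'O$ number $O(g+1)$ and have total cost $O((g+1)s)$. This was shown above if $O$ is a region, and it is clear if $O$ is a face.

List the links of $\partial'O$ along these tours, one tour after another. Let $P$ be the shortest prefix whose attached branches have total weight at least $1/4$, and let $A_2$ be the union of these branches. The weight of $A_2$ is at most $3/4$.

The sets $\partial'A_2$ and $P$ lie in $E'$ and contain the same links of $T^*$. Their symmetric difference therefore lies in $T\cup E''$, and it has at most two cells of odd degree. Its part in $T$ has at most $2g+2$ cells of odd degree, and it is contained in the $T$-paths from these cells to $C_0$. Thus $\partial'A_2$ is covered by $\partial'O$, $E''$ and $2g+2$ such paths.

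Put $A=A_1\cap A_2$. Its weight lies in $[1/8,3/4]$. A link of $\partial'A\setminus\partial'A_1$ belongs to $\partial'A_2$ and lies on a face of $A_1$, so both its ends have $\delta\ge\rho_1$. Of each $T$-path we thus need only the initial part with $\delta\ge\rho_1$. This part costs at most $(\rho_2+s)-\rho_1+s\le4s$. Each link of $E''$ is a tour of cost at most $2s$. Together with the tours for $\partial'A_1$ and $\partial'O$, these cover $\partial'A$. □

To pass from surfaces to minor-free networks we use the structure theorem of Robertson and Seymour [21], in its algorithmic form [11]. It gives a constant $\kappa=\kappa(h)\ge1$ such that every $K_h$-minor-free graph has a tree decomposition, computable in polynomial time, of the following kind.

Adjacent bags share at most $\kappa$ nodes. The *torso* $H$ of a bag is the subgraph induced by the bag, with each such shared set made into a clique. Every torso has a set $Z$ of at most $\kappa$ *apex nodes* such that $H-Z$ is the union of a graph $H_0$ and at most $\kappa$ pairwise disjoint *vortices*, where:

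- $H_0$ is embedded in a surface of Euler genus at most $\kappa$.
- The *rim nodes* $w_1,\dots,w_r$ that a vortex shares with $H_0$ lie in this order on the boundary of a disc. The discs are disjoint and their interiors avoid $H_0$.- The vortex has a path decomposition $W_1,\dots,W_r$ with $w_l\in W_l$ and $|W_l|\le\kappa$.

For a planar graph one takes a single bag, with no apex nodes and no vortices.

The following theorem is the basis of the algorithm.

**Theorem 4.** *Let $U\subseteq V$ have $n\ge1$ nodes, and let the canonical paths be given. In time $2^{O(\sqrt n)}$ one can construct a list $\mathcal L(U)$ of pairs $(X,R)$ of subsets of $U$ such that:*

*(i) for every pair, $|R|=O(\sqrt n)$ and each component of $G[U]-X$ has at most $n/2$ nodes;*

*(ii) for every geodesic forest $F$ on $U$, there is a pair in which $R$ contains the root of every node of $X$.*

**Proof.** We may assume that $n$ is large, since otherwise the pair $(U,U)$ will do. We show that for each $F$ a suitable pair can be described by $O(\sqrt n)$ bits and decoded without knowledge of $F$. The list is then obtained by decoding all strings of that length and discarding the results that violate (i).

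*Step 1: a graph on a surface.* Apply the structure theorem to $G[U]$. Choose a bag whose removal leaves components of at most $n/2$ nodes; every tree decomposition has one. Call these components *outer parts*, and let $H$ be the torso of the bag. The neighbours of an outer part form a clique of $H$ with at most $\kappa$ nodes.

If $H_0$ has fewer than three nodes, then $H$ has $O(1)$ nodes. In that case take $X=V(H)$ and write down the roots of its nodes.

Otherwise, place a new node, called a *hub*, in each vortex disc. Join it to the rim nodes, and draw the edges $w_lw_{l+1}$ inside the disc. Add edges until the graph is connected and cellularly embedded, and then add diagonals until all faces have length at most three. Loops and parallel edges are allowed. The resulting graph $\Gamma$ has $O(n)$ edges.

Apply Lemma 2, with $\Delta(v)$ equal to the degree in $\Gamma$ for $v\in V(H_0)$ and to zero otherwise. Nothing so far depends on $F$.

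*Step 2: cells and their costs.* Let $F'=F-Z$, and write $\operatorname{top}(v)$ for the root of $v$ in $F'$. Define a rooted spanning forest $\Phi$ of $\Gamma$ as follows.

- Each hub is a root, and it is the parent of its rim nodes.
- The parent of any other node $v$ is its nearest proper $F'$-ancestor in $V(H)$. If there is none, $v$ is a root.

In the second case the $F'$-path from $v$ to that ancestor is an edge or runs through one outer part, so the two nodes are adjacent in $H-Z$. Since $v$ belongs to no vortex, this edge lies in $H_0$. Thus $\Phi$ is a subgraph of $\Gamma$.

The $\Phi$-path from a node $u\in V(H_0)$ to its root is determined by $u$ and $\operatorname{top}(u)$. One lists the nodes of $H$ on $[u,\operatorname{top}(u)]$, and passes to the hub at the first rim node if there is one.

A cell without a hub lies in one tree of $F'$. Let its cost be the level of that tree. Let a cell with a hub cost $\lceil\log_2n\rceil$.

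A tree of $F'$ contains at most $\kappa$ cells without a hub. Indeed, the roots of these cells have no proper $F'$-ancestor in $V(H)$. So either the only such root is the top of the tree, or they are all neighbours of the outer part containing the top. Lemma 2(ii) now gives
$$\sum_Cc(C)^2\le\kappa\cdot O(n)+\kappa\lceil\log_2n\rceil^2=O(n).\tag{3}$$

*Step 3: the separator.* Give each node $x$ of $H-Z$ a set of *anchors* in $H_0$. If $x$ lies in a vortex, these are the rim nodes $w_l$ with $x\in W_l$. Otherwise $x$ is its own only anchor. Each anchor set is connected in $\Gamma$. The anchor sets of two adjacent nodes of $H-Z$ intersect or are adjacent in $\Gamma$.

Give each node of $H$ weight 1. In addition, let each outer part divide its number of nodes equally among its neighbours, if it has any. Each node of $H-Z$ then passes its weight to one face at one of its anchors. The faces receive total weight at most $n$. Call a face *heavy* if it receives more than $n/(16\kappa)$, and reset the weight of every heavy face to zero.

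Start with all faces in one class. While some class has weight above $n/(2\kappa)$, apply Lemma 3 to the weights restricted to that class and normalized. Split the class according to the resulting set $A$. Both new classes have weight above $n/(16\kappa)$, so there are fewer than $16\kappa$ splits. By (3), we obtain $O(1)$ tours of total cost $O(\sqrt n)$ whose traces contain every edge between two classes.

Let $Y$ consist of the nodes of these traces and the corners of the heavy faces. Put
$$X=Z\cup\{x\in V(H-Z):\ x\text{ has an anchor in }Y\}.$$

Let $K$ be a component of $G[U]-X$. If $K$ avoids $V(H)$, it is an outer part and $|K|\le n/2$.

Otherwise $K\cap V(H)$ is connected in $H-X$, so its anchors form a connected set in $\Gamma-Y$. All faces at these anchors lie in one class, and none of them is heavy. Each outer part inside $K$ gave at least a fraction $1/\kappa$ of its weight to $K\cap V(H)$. Hence $|K|/\kappa\le n/(2\kappa)$, and again $|K|\le n/2$.

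*Step 4: the description.* Any node or edge can be named *in full* with $O(\log n)$ bits. Each visit of a tour to a cell has an entry node and an exit node, which are the ends of the adjoining links. For the first and last visits we take the two to be equal.

For each tour, write its length and its first entry node in full. Then describe its visits in order, using one bit to tell which of the following cases applies.

- If the cell has no hub, write its cost $j$ in unary. Its tree in $F'$ is connected and avoids $B_j$, so it lies in the component of $G[U]-B_j$ that contains the entry node. Write the ranks of the exit node and of the top within this component. Then write the rank of the next link, if any, among the edges of $\Gamma$ at the exit node. By Lemma 2(i), this takes $O(j)$ bits.
- If the cell has a hub, write the exit node and the next link in full. Also write in full the tops of the entry and exit nodes, unless these are hubs.

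The link determines the next entry node. Every visit to a cell $C$ takes $O(c(C))$ bits, so all tours together take $O(\sqrt n)$ bits. By Step 2, these bits determine the nodes of the traces, and hence $Y$ and $X$.

Finally, write in full the root in $F$ of each apex node, and of each node having an anchor that is a corner of a heavy face or a rim node in $Y$. There are $O(1)$ heavy faces. Each visit to a cell with a hub contributes at most two rim nodes to $Y$, and each rim node is an anchor of at most $\kappa$ nodes. Such a visit has cost $\lceil\log_2n\rceil$, so these names also take $O(\sqrt n)$ bits.

Let $R$ be the set of all tops and roots written down. Then $|R|=O(\sqrt n)$. A node $x\in X$ whose root was not written in full lies on a trace and in no vortex, so $\operatorname{top}(x)\in R$. Its root in $F$ is either $\operatorname{top}(x)$ or the root of an apex node. In both cases it belongs to $R$. □

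The procedure can now be stated. Its arguments are a set $U$ of nodes still to be treated and a set $O$ of facilities already opened. It returns a function of $\theta$.

> **Algorithm** *split*$(U,O)$;
> **begin**
>   **for** each $(X,R)\in\mathcal L(U)$ and each $Q\subseteq(R\cap I)\setminus O$ **do**
>     form the function $\displaystyle\sum_{v\in X}r_v(O\cup Q)-\theta\,IN(Q)+\sum_K\textit{split}(K,O\cup Q)$,
>     where $K$ ranges over the components of $G[U]-X$;
>   **return** the pointwise maximum of these functions;
> **end**;

**Theorem 5.** *Let $h$ be fixed and let $G$ be a $K_h$-minor-free network with $N$ nodes.*

*(i) The function $z$ has $2^{O(\sqrt N)}$ linear pieces. All of them, with an optimal solution for each, can be computed with $2^{O(\sqrt N)}$ arithmetic operations. In particular, this bound holds for the UFLP.*

*(ii) If the fixed costs are integers, one solution for every efficient objective vector of (BP) can be computed with $2^{O(\sqrt N)}\,IN(I)^2$ arithmetic operations.*

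**Proof.** A *run* consists of a choice of $(X,R,Q)$ in the call *split*$(V,\emptyset)$ and, recursively, in every call caused by that choice. In a run the sets $X$ partition $V$, and the sets $Q$ are pairwise disjoint. Let $S'$ be the union of the sets $Q$. The run is charged the investment $IN(S')$ and is credited with revenue at most $CI(S')$.

Conversely, we claim that for every $S\subseteq I$ some run has $S'\subseteq S$ and is credited with exactly $CI(S)$. This is clear for $S=\emptyset$. Otherwise let $F$ and $\sigma$ be given by Lemma 1. We maintain the following condition on each call:

$$O\subseteq S,\quad\text{and }\sigma(v)\in O\text{ for each }v\in U\text{ whose path to }\sigma(v)\text{ leaves }U.\tag{4}$$

It holds for the first call. Given (4), take the pair $(X,R)$ supplied by Theorem 4 for the forest $F[U]$, and put $Q=(R\cap S)\setminus O$.

Let $x\in X$. If its path stays in $U$, then $\sigma(x)\in R\cap S$, and otherwise $\sigma(x)\in O$. Thus $\sigma(x)\in O\cup Q$, and $x$ is credited with $r_x(S)$. A path that leaves a component $K$ either meets $X$ or leaves $U$. So (4) holds for the calls on the components, and the claim follows.

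Hence *split*$(V,\emptyset)$ equals $z(\theta)$ for $\theta\ge0$.

A call on $n$ nodes causes $2^{O(\sqrt n)}$ calls, each on at most $n/2$ nodes. Since $\sum_l\sqrt{N/2^l}=O(\sqrt N)$, the recursion is a formula with $2^{O(\sqrt N)}$ affine terms, combined by sums and maxima. A sum or maximum of convex piecewise linear functions has at most as many pieces as its arguments have together. So every intermediate function has $2^{O(\sqrt N)}$ pieces, and the formula can be evaluated within the stated bound. We store a run with each piece. For a piece of $z$, the set $S'$ of that run is optimal. This proves (i).

For (ii), store at each call the largest credited revenue for each investment $b\in\{0,\dots,IN(I)\}$. A sum of two terms becomes a $(\max,+)$ convolution. The first call yields a set $S_b$ for every investment $b$ attained by a run.

Let $S$ be efficient. The run in the claim must have $S'=S$, since a proper subset with the same revenue would dominate $S$. For $b=IN(S)$ we therefore get $CI(S_b)\ge CI(S)$, and equality holds by efficiency. It remains to discard the infeasible and the dominated sets $S_b$. □

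The proof uses only that $r_v(S)$ is a nonincreasing function of $\min_{i\in S}t_{iv}$. With all $f_i=1$, the table in part (ii) therefore also solves the $k$-median and maximal covering problems in time $2^{O(\sqrt N)}$, for every $k$. The $k$-center problem follows by trying all radii.

A factor such as $IN(I)^2$ in (ii) cannot simply be dropped. Place $N$ sites on a path, so far apart that they do not interact, and let $\pi_o=1$. Give one site cost 1 and revenue 3. Give the others costs $1,2,4,\dots$ and revenues twice their costs. The sets containing the first site have profit $2+x$ and profitability $(3+2x)/(1+x)$ for $0\le x<2^{N-1}$, and all of them are efficient.

## 4. A worst-case example

We next show that both bounds of Theorem 5(i) are attained on planar networks. The example follows the familiar plan of placing exponentially many solutions on a parabola; compare [3]. Crossings are removed by the classical circuit of three exclusive-or gates; see [17].

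**Theorem 6.** *(i) There are planar instances with $N$ nodes for which $z$ has $2^{\Omega(\sqrt N)}$ pieces, given by distinct efficient solutions of (BP).*

*(ii) Under ETH, no algorithm solves $(P^1)$ on planar networks in time $2^{o(\sqrt N)}$ times a polynomial in the input length.*

**Proof.** Let $H$ be a connected planar graph with numbers $M_{uv}\ge0$ on its edges. Subdivide each edge $uv$ by a node of demand $M_{uv}$. Give all edges length 1, and put $p=2$, $I=V(H)$ and $a_i=0$. If $\xi$ is the incidence vector of $S$, then
$$CI(S)=\sum_{v\in I}\Bigl(2D_v+\sum_uM_{uv}\Bigr)\xi_v-\sum_{uv\in E(H)}M_{uv}\xi_u\xi_v .\tag{5}$$

For (ii), take $M_{uv}=D_v=1$ and $f_v=1+\deg_H(v)$. The profit of $S$ is then $|S|$ minus the number of edges inside $S$, so $z(1)$ is the independence number of $H$. Under ETH this cannot be computed for planar $H$ in time $2^{o(\sqrt{|V(H)|})}$ [5, Chapter 14].

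For (i), draw $k\ge2$ lines in general position, numbered $0,\dots,k-1$. Give a 0-1 variable to each of the segments and rays into which they cut one another. At a crossing, let the four variables be $a,b,a',b'$ in cyclic order. Add a variable $c$ and the three triangles $abc$, $bca'$ and $acb'$. Inside each triangle, with corners $y_1,y_2,y_3$, add a variable $e$ joined to the corners, with the *penalty*
$$(y_1+y_2+y_3+2e-2)^2 .$$
The gadget is planar with outer cycle $a,b,a',c,b'$. So the whole graph $H$ is planar, and it has $O(k^2)$ nodes.

A penalty can vanish only if $y_1+y_2+y_3$ is even, and then it vanishes for exactly one value of $e$. The three penalties at a crossing thus force $a'=a$ and $b'=b$.

Let $x_i$ be one fixed variable on line $i$, and put $x=\sum_i2^ix_i$. Each $x\in\{0,\dots,2^k-1\}$ arises from exactly one assignment with no penalty. Define
$$\varphi(\xi)=-4^{k+1}\cdot(\text{sum of penalties})-\sum_i4^ix_i-\sum_{i<j}2^{i+j+1}a_{ij}b_{ij},$$
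where $a_{ij},b_{ij}$ are the variables $a,b$ at the crossing of lines $i$ and $j$. If there is no penalty, then $\varphi=-x^2$. Otherwise $\varphi\le-4^{k+1}$.

Consequently, for each integer $\mu$ with $0\le\mu<2^k$, the function $\varphi+2\mu x$ has a unique maximizer. It has $x=\mu$, and every other assignment is worse by at least 1.

Put $\eta=2^{-k-1}/|V(H)|$. Let $\beta_v=\eta+2^{i+1}$ if $v$ is the variable $x_i$, and $\beta_v=\eta$ otherwise. Then $\varphi+\mu\sum_v\beta_v\xi_v$ has the same unique maximizer, since it differs from $\varphi+2\mu x$ by less than $1/2$.

All products of two distinct variables have nonpositive coefficients in $\varphi$ and correspond to edges of $H$. Using $\xi_v^2=\xi_v$, we may therefore write
$$\varphi(\xi)-\varphi(0)=\sum_v\alpha_v\xi_v-\sum_{uv\in E(H)}M_{uv}\xi_u\xi_v,\qquad M_{uv}\ge0 .$$
Set
$$f_v=K\beta_v,\qquad 2D_v=2K\beta_v+\alpha_v-\sum_uM_{uv},$$
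with $K\ge2^k$ so large that all $D_v$ are nonnegative. By (5), at $\theta=2-\mu/K\in(1,2]$,
$$CI(S)-\theta\,IN(S)=\varphi(\xi)-\varphi(0)+\mu\sum_v\beta_v\xi_v .$$
So there are $2^k$ distinct sets, each uniquely optimal for some $\theta\in(1,2]$. They give distinct pieces of $z$.

Finally, attach one more site by an edge of length 2, with fixed cost 1 and demand $1+\pi_o$. It interacts with no other site and ensures $z(2)\ge\pi_o$. The $2^k$ solutions, with this site added, are efficient by (1). Since $N=O(k^2)$, this proves (i). □

## 5. Networks with overpasses

In a 1-planar network two market areas may cross. A supply path can then carry $\Theta(\log N)$ bits of information, namely the distance to the open facility, over another path. We use this to simulate computations on integers.

A *table system* over $\{0,\dots,q-1\}$ consists of tables and wires. A table has at most three *ports* and between 1 and $q^3$ *rows*. Row $i$ assigns a value to each port and carries two rational numbers $\alpha_i,\beta_i$. A *wire* joins ports of two different tables, and each port has at most one wire.

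A *selection* chooses one row from each table. It is *consistent* if the two ends of every wire receive equal values.

**Lemma 7.** *Suppose that a connected table system with $t$ tables is drawn in the plane with $\chi$ crossings between wires. In polynomial time one can construct an instance on a 1-planar network with $O(\chi+tq^6)$ nodes, whose sites are the rows, such that $z(2)\ge\pi_o$ and the following holds for $1\le\theta\le2$.*

*Every optimal solution of $(P^\theta)$ is a selection. If a consistent selection exists, the optimal solutions are exactly the consistent selections $S$ that maximize $\sum_{i\in S}(\alpha_i-\theta\beta_i)$.*

**Proof.** At one end of each wire replace every value $u$ by $q-u$. Consistency then means that the two values have sum $q$.

Create a site for each row, a node for each port, and a customer of demand 1 for each table. Join site $i$ to each port of its table by an edge of length $\ell+u$, where $u$ is the value it gives to that port. Join it to the customer of its table by an edge of length $\ell+\gamma_i$. Put $f_i=M+\beta_i$ and $a_i=0$.

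For a wire between ports $x$ and $y$, draw an edge of length 1 along the wire, from $x$ to a new node $x'$ close to $y$. For $e=-q,\dots,q$, add a customer of demand $D$, joined to $x'$ with length $\Lambda-1+e$ and to $y$ with length $\Lambda$. The constants are fixed below.

Suppose that a selection is open and gives the values $u,w$ to $x,y$. If the customers of the wire are served through $x$ or $y$ by the direct routes, their transport cost is a constant plus
$$D\sum_{e=-q}^{q}\min(u+e,w)=D\Bigl[(2q+1)w-\tfrac12(w-u+q)(w-u+q+1)\Bigr].$$
The only term containing both variables is $Duw$. So this expression equals $\frac D2(u+w-q)^2+\psi_x(u)+\psi_y(w)$ for suitable functions $\psi_x,\psi_y$.

Let $\gamma_i$ be $-\alpha_i$ minus the sum of the terms $\psi$ that row $i$ produces at its wired ports. Then, up to a term independent of the selection,
$$CI(S)-\theta\,IN(S)=\sum_{i\in S}(\alpha_i-\theta\beta_i)-\frac D2\sum_{\text{wires}}(u+w-q)^2.\tag{6}$$

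Choose the constants in the following order.

1. Take $D>4\sum_i(|\alpha_i|+2|\beta_i|)$. By (6), every consistent selection then beats every inconsistent one.
2. Take $\ell>4\max(q,\max_i|\gamma_i|)$. Each edge at a site is then shorter than any detour through another site of its table.
3. Take $M$ so large that every $f_i$ exceeds $\ell$ times the total demand. If a table has two open sites, closing one lengthens each supply path by at most $\ell/2$, and so improves the objective.
4. Take $\Lambda>10(\ell+\max_if_i)$. For a selection, no shortest supply path then passes through a wire customer, so the direct routes are shortest. If a table has no open site, opening one saves more at its customer than $2\max_if_i$.
5. Take $p$ so large that all margins are positive and every nonempty set satisfies $CI-2\,IN\ge\pi_o$.

These choices prove the assertions on optimal solutions.

Each table has $O(q^3)$ edges and can be drawn in a small disc with $O(q^6)$ crossings. The customers of a wire need no crossings. Subdivide the edges between consecutive crossings by nodes without demand. The network is then 1-planar and has the stated size. □

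**Theorem 8.** *Consider instances on 1-planar networks with $N$ nodes.*

*(i) The function $z$ has $2^{O(\sqrt N\log N)}$ pieces, and can be computed with that many arithmetic operations.*

*(ii) There are instances for which $z$ has $2^{\Omega(\sqrt N\log N)}$ pieces, given by distinct efficient solutions of (BP).*

*(iii) Under ETH, no algorithm solves $(P^1)$ in time $2^{o(\sqrt N\log N)}$ times a polynomial in the input length.*

**Proof.** (i) A 1-planar graph on $n$ nodes has a set $X$ of $O(\sqrt n)$ nodes whose removal leaves components of at most $n/2$ nodes [10]. It can be found by enumeration within the time allowed. Pair it with every set $R$ of at most $|X|$ nodes, and use these lists in Algorithm *split*.

(ii) Let $k$ be a large power of two and put $q=\lfloor k^{1/20}\rfloor$. We build a table system that squares a polynomial $P(Y)=\sum_{i<k}x_iY^i$ with coefficients in $\{0,\dots,q-1\}$. Write $P=P_0+Y^{k/2}P_1$ and apply Karatsuba's identity [14] recursively:
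$$P^2=P_0^2+Y^{k/2}\bigl((P_0+P_1)^2-P_0^2-P_1^2\bigr)+Y^kP_1^2 .$$

All intermediate coefficients are nonnegative integers bounded by a fixed power of $k$, so they have $O(1)$ digits in base $q$. Copying, adding, subtracting or squaring such numbers takes $O(1)$ tables, each of which copies a digit or computes one digit from two. Input and output digits are tables with one port. Each input has exactly one consistent selection.

Draw the three recursive systems side by side, with inputs at the top and outputs at the bottom. The $O(k)$ remaining tables and wires can be drawn above and below them with $O(k^2)$ crossings. Thus
$$t(k)=3t(k/2)+O(k),\qquad\chi(k)=3\chi(k/2)+O(k^2).$$
It follows that $t(k)=O(k^{1.6})$ and $\chi(k)=O(k^2)$. The network of Lemma 7 has $N=O(k^2)$ nodes.

Put $x=P(q)$. This is a linear function of the input digits, and $x^2$ is a linear function of the output digits. We can therefore choose the numbers $\alpha_i,\beta_i$ so that every consistent selection has
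$$\sum_{i\in S}(\alpha_i-\theta\beta_i)=2q^k(2-\theta)\,x-x^2 .$$
For each integer $\mu$ with $0\le\mu<q^k$, the unique optimum at $\theta=2-\mu q^{-k}$ has $x=\mu$. These $q^k=2^{\Omega(k\log k)}$ solutions give distinct pieces of $z$, and they are efficient by (1).

(iii) Under ETH, 3-SAT with $\nu$ variables and clauses in total cannot be decided in time $2^{o(\nu)}$ [13]. We may assume that $\nu$ is large and that the incidence graph of the formula is connected. Put
$$b=\lfloor\tfrac1{10}\log_3\nu\rfloor,\qquad q=3^b,\qquad k=\lceil\nu/b\rceil .$$
Divide the variables, and likewise the clauses, into at most $k$ blocks of size at most $b$. A value of a variable block encodes a truth assignment. A value of a clause block encodes a choice of one literal from each clause.

Draw a horizontal line for each variable block and a vertical line for each clause block. Wherever a clause block uses a variable of a variable block, put a copying table on each of the two lines near their intersection. Connect both to a table with two ports, whose rows are the pairs of values in which no chosen literal is falsified. If this table has no row, the formula is unsatisfiable. Consecutive copying tables on a line are joined by wires.

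A consistent selection exists exactly when the formula is satisfiable. There are $O(\nu)$ tables and at most $k^2$ crossings. Lemma 7, with all $\alpha_i=\beta_i=0$, gives a network with
$$N=O(k^2+\nu^{1.6})=O(\nu^2/\log^2\nu)$$
nodes, and an optimal solution of $(P^1)$ decides the formula. Since $\sqrt N\log N=O(\nu)$, the claim follows. □

## 6. Conclusion

On planar and minor-free networks, the parametric family proposed in [19] has worst-case size $2^{\Theta(\sqrt N)}$. It can be generated within the same bound, which under ETH is already needed for one UFLP. Allowing one crossing per edge multiplies both exponents by $\Theta(\log N)$.

These are worst-case results. The constants in the exponents are large, and no computational experiments were made. The parameter $N$ counts all nodes of the network, including those that are neither sites nor customers. We have not proved a bound $2^{O(\sqrt{|I|})}N^{O(1)}$ in terms of the number of sites, nor have we treated capacitated models.
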